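# Barriers in Midpoint Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Midpoint Generative Models (MGM) train a one-step generator by minimizing a divergence that relies on one hidden coin, which flips an interpolation between generated and real samples. We ask whether this coin also makes the data reachable by descent. In high dimension it need not. For thin-shell data and every closed, rescalable family of thin-shell generators, the divergence has a spurious local minimum behind a barrier proportional to the total variance. Without noise, this minimum has at most $\pi/4+o(1)$ times the scale of the data, and the relative height of the barrier is at least $\frac12(1-\pi/4)^2-o(1)$. Both constants are attained. Barriers persist under interpolant noise and, for smooth non-Gaussian product data, when the generator has exactly the right mean and covariance. We then give each block of coordinates its own coin and prove that the resulting divergence is definite for all distributions with finite second moments. For product data, one coin per coordinate removes every spurious local minimum from a family in which a single coin creates one, and linearly many coins are necessary.

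## 1 Introduction

One-step generators aim for the quality of diffusion and flow models at the cost of a single network evaluation. Shlenskii et al. [1] proposed to train them using a symmetry of Flow Matching. A critic predicts the displacement $X_1-X_0$ between a generated and a real sample from a point on the path joining them, and the generator makes this prediction small. The naive objective is biased, because the nearer endpoint is easier to reconstruct. MGM therefore replaces the time $t$ by $1-t$ according to a coin that the critic does not see. The resulting divergence vanishes only at the data [1] and, without noise, controls the Wasserstein distance [3].

These results describe the global minimum. In this work, we ask what the coin does to the rest of the landscape. Our starting point is that a critic can *infer* a coin that it is not shown. In high dimension, a small mismatch between generator and data reveals the coin, and the divergence reverts to the naive objective. Along dilations of any generator, the noiseless naive objective is an exact parabola in the relative scale $r$:

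$$1+r^2-2\kappa r,\qquad 0\le\kappa\le\pi/4 .$$

It increases as $r$ approaches the correct value $1$. The data distribution thus lies in a narrow well on a slope that leads away from it.

**We make three contributions:**

- We prove that the MGM divergence has a spurious local minimum behind a *variance barrier* (§3.1–3.2). The result needs neither Gaussian data nor a particular architecture, and its noiseless constants are sharp (§5).
- We show that two natural remedies fail: raising the noise level, and normalizing the mean and covariance of the generator (§3.3).
- We introduce the *blockwise Midpoint Divergence* and prove that it is definite. For product data, we show that $\Theta(d)$ coins are necessary and sufficient to remove the spurious minima from a natural family of generators (§3.4).

## 2 Background

This section recalls the objectives of [1] (§2.1) and states our concentration assumptions (§2.2).

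### 2.1 Midpoint Divergences

All distributions are on $\mathbb R^d$ and have finite second moments. Let $X_0\sim p$ (the generator), $X_1\sim q$ (the data) and $\epsilon\sim\mathcal N(0,\mathrm{Id})$ be independent. We use the interpolant from the experiments of [1]:

$$X_t=(1-t)X_0+tX_1+\sqrt{\sigma t(1-t)}\,\epsilon,\qquad \Delta=X_1-X_0,\qquad \sigma\ge0 .$$

For an independent fair coin $B$, let $\widetilde X_t=X_t$ if $B=0$ and $\widetilde X_t=X_{1-t}$ if $B=1$. The generalized Midpoint Divergence and the naive objective are

$$D(p,q)=\int_0^{1/2}\mathbb E\big|\mathbb E[\Delta\mid\widetilde X_t]\big|^2dt,\qquad N(p,q)=\int_0^1\mathbb E\big|\mathbb E[\Delta\mid X_t]\big|^2dt .$$

Thus $D$ is the MGM generator loss under an optimal critic. Both functionals are invariant under a common translation, so we take $q$ centered. Define the total variance, the *radius* of $p$, and the relative noise level by

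$$V=\mathbb E|X_1|^2>0,\qquad r(p)=\big(\mathbb E|X_0|^2/V\big)^{1/2},\qquad \nu=\sigma d/V .$$

We write $p^{(s)}$ for the law of $sX_0$. Closedness, continuity of paths and local minimality refer to the Wasserstein distance $W_2$.

### 2.2 Concentrated Generators

The divergence $D(\cdot,q)$ is convex under mixtures, so it has no barriers on the space of all distributions. Generators with moderate Lipschitz constants, however, cannot represent arbitrary mixtures, because their outputs concentrate.

**Definition 2.1 (Thin shells).** A law $p$ is *$\delta$-thin* if $\operatorname{Var}_p|X|^2\le\delta^2V^2$. The data $q$ is *$\delta$-regular* if it is $\delta$-thin and $\|\operatorname{Cov}q\|_{\rm op}\le\delta^2V$. A nonempty closed family $\mathcal G$ of laws is *$\delta$-admissible* if it is stable under $p\mapsto p^{(s)}$ for $0<s\le1$, and all its members of radius at most $1$ are $\delta$-thin.

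Let $C_P(p)$ be the Poincaré constant, the best $C$ in $\operatorname{Var}_p f\le C\,\mathbb E_p|\nabla f|^2$. We use the following standard facts [12, Ch. 4].

- The constant of a product is the largest constant of its factors.
- For independent $X,Y$, we have $C_P(aX+bY)\le a^2C_P(X)+b^2C_P(Y)$.
- A finite constant implies a finite exponential moment.
- An $L$-Lipschitz image of a standard Gaussian has $C_P\le L^2$.

Since $\operatorname{Var}|X|^2\le4C_P\,\mathbb E|X|^2$, the family of **all** $L$-Lipschitz generators on a given Gaussian latent space is $\delta$-admissible with $\delta=2L/\sqrt V$. So is any closed subfamily whose output can be scaled down. Data realizable by such a generator is $\delta$-regular.

## 3 Barriers in Midpoint Generative Models

In §3.1, we show that the flip becomes visible away from the data and determine the objective that remains. This gives the variance barrier in §3.2. In §3.3, we rule out two simple remedies, and in §3.4 we introduce blockwise flips. Appendix A contains all proofs.

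### 3.1 Visibility of the Flip

Let $e_t$ be the smallest error probability of a test that guesses $B$ from $\widetilde X_t$, and write $\operatorname{sd}$ for standard deviation.

**Proposition 3.1 (A visible flip restores the bias).** For all $p$ and $q$,

$$0\le\tfrac12N(p,q)-D(p,q)\le4\,\mathbb E|\Delta|^2\int_0^{1/2}e_t\,dt+\tfrac12\operatorname{sd}(|\Delta|^2). \tag{1}$$

If $q$ is $\delta$-regular and $p$ is $\delta$-thin with radius $r<1$, then

$$\tfrac12N(p,q)-D(p,q)\le\frac{34(1+\nu)\,\delta}{1-r^2}\,V. \tag{2}$$

We therefore need to understand $N$. Write $\operatorname{mmse}(X\mid Y)=\mathbb E|X-\mathbb E[X\mid Y]|^2$.

**Proposition 3.2 (The $\pi/4$ law).** Let $\sigma=0$ and $r=r(p)>0$, and set

$$K(p,q)=\int_0^\infty\operatorname{mmse}(X_1\mid X_0+uX_1)\,du .$$

Then $0\le K(p,q)\le\frac\pi2rV$. For every $s>0$, we have $K(p^{(s)},q)=sK(p,q)$ and

$$N(p^{(s)},q)=(1+s^2r^2)V-sK(p,q).$$

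Whatever the shapes of $p$ and $q$, the naive objective thus prefers the radius $K/(2rV)\le\pi/4$. At this radius the generator has at most $\pi^2/16\approx62\%$ of the variance of the data.

### 3.2 Variance Barrier

With noise, the parabola becomes an inequality, which is enough for our main result. The range $\nu\le2$ below corresponds to the levels $\sigma\le0.5$ tried in [1], at the nominal per-coordinate variance $0.5^2$ used there.

**Theorem 3.1 (Variance barrier).** For each $\nu\in[0,2]$ there are constants $R_\nu<1$ and $h_\nu>0$, with

$$R_0=\frac\pi4,\qquad h_0=\frac12\Big(1-\frac\pi4\Big)^2,$$

such that the following holds. Given $0<\varepsilon<1-R_\nu$, there are $\delta>0$ and $\rho\in(R_\nu+\varepsilon,1)$ depending only on $\nu$ and $\varepsilon$. In every dimension, for every $\delta$-regular $q$ and every $\delta$-admissible $\mathcal G$, the function $D(\cdot,q)$ has a local minimizer $p^\star$ on $\mathcal G$ with $r(p^\star)\le R_\nu+\varepsilon$, and

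$$D(p,q)\ge D(p^\star,q)+(h_\nu-\varepsilon)V\qquad\text{for all }p\in\mathcal G\text{ with }r(p)=\rho .$$

Every path from $p^\star$ to the data crosses radius $\rho$. Hence a continuous descent that starts inside this radius, with a loss below the displayed level, never reaches the data. This holds even when $q\in\mathcal G$. Extra width or depth does not remove the barrier while the Lipschitz constant stays small compared with $\sqrt V$.

### 3.3 Noise and Normalization

One might try to hide the coin under more noise. At every fixed noise level, however, a barrier remains among the dilations of the data itself.

**Theorem 3.2 (Barrier at every noise level).** For each $\nu\ge0$ there are $\delta,h>0$ and $0<s_2<s_1<1$ such that every $\delta$-regular $q$ satisfies

$$D(q^{(s_1)},q)\ge D(q^{(s_2)},q)+hV .$$

One might instead force the generator to have the correct variance. The coin is then revealed by errors in shape, and the naive objective favors a more Gaussian shape.

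**Theorem 3.3 (Shape barrier).** Let $\mu$ be a non-Gaussian law on $\mathbb R$ with mean $0$, variance $1$, finite Poincaré constant, and a positive $C^1$ density with bounded derivative. Let $\sigma=0$ and $q=\mu^{\otimes d}$. There are $c,h>0$, depending only on $\mu$, such that for all large $d$ the family

$$\mathcal G=\{p:\ \mathbb E_pX=0,\ \operatorname{Cov}p=\mathrm{Id},\ C_P(p)\le cd\}$$

contains $q$ and a local minimizer $p^\star\ne q$ of $D(\cdot,q)$. Every path in $\mathcal G$ from $p^\star$ to $q$ contains a law $p$ with $D(p,q)\ge D(p^\star,q)+hd$.

### 3.4 Blockwise Midpoint Divergence

Both barriers arise because $d$ coordinates carry evidence about one coin. This suggests using more coins.

**Definition 3.1 (Blockwise Midpoint Divergence).** Let $\Pi$ partition the coordinates into blocks, and give each block $j$ an independent hidden fair coin $B_j$. On block $j$, let $\widetilde X_t^\Pi$ equal $X_t$ if $B_j=0$ and $X_{1-t}$ if $B_j=1$. Define

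$$D_\Pi(p,q)=\int_0^{1/2}\mathbb E\big|\mathbb E[\Delta\mid\widetilde X^\Pi_t]\big|^2dt .$$

One block gives $D$. In the training algorithm of [1], the only change is that the scalar coin becomes a random mask. Although the critic now sees a patchwork of the two branches, the divergence still detects every difference between the joint distributions.

**Theorem 3.4 (Definiteness of the blockwise Midpoint Divergence).** For every $\Pi$, every $\sigma\ge0$, and all $p,q$ with finite second moments,

$$D_\Pi(p,q)=0\iff p=q .$$

To compare landscapes, let $Q_S(x)=\sum_{i\in S}x_i^2$ and

$$\mathcal C_M=\big\{p:\ \textstyle\int x_i^4\,dp\le M\text{ for all }i,\quad \operatorname{Var}_pQ_S\le M|S|\text{ for all }S\subseteq\{1,\dots,d\}\big\}.$$

The coordinates of $p\in\mathcal C_M$ may be dependent. For $M\ge8L^2+4$, the family contains every $L$-Lipschitz image of a standard Gaussian whose coordinates have second moments at most $2$.

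**Theorem 3.5 (Number of coins).** Let $q=\mu^{\otimes d}$, where $\mu$ has mean $0$, variance $1$ and fourth moment at most $M$.

1. If all blocks are singletons, then for every $d$ and $\sigma$, the only local minimizer of $D_\Pi(\cdot,q)$ on $\mathcal C_M$ is $q$. Every $p\in\mathcal C_M$ is joined to $q$ by a path in $\mathcal C_M$ along which $D_\Pi(\cdot,q)$ is nonincreasing.
2. For $\sigma\le2$, there is $m_0=m_0(M,\sigma)$ such that, if some block has at least $m_0$ coordinates, then $D_\Pi(\cdot,q)$ has a local minimizer on $\mathcal C_M$ other than $q$.

Thus $d$ coins suffice, and more than $d/m_0$ are necessary.

## 4 Related Work

Three lines of work are closest to ours.

**Midpoint and zero-flow discrepancies.** Wang et al. [2] characterized equality of distributions through the midpoint velocity. Shlenskii et al. [1] introduced the flip, proved definiteness of $D$, and observed that the naive objective fails on a toy dataset. Wang et al. [3] proved $W_1^2\le2D$ for $\sigma=0$. Our proof of Theorem 3.4 uses the limit $t\to0$ from [1] and adds an induction over blocks. Patchworks of real and generated images have been used to regularize GAN discriminators [11]. *The earlier midpoint results concern what a small loss implies, whereas ours concern whether descent can reach it.*

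**Hidden variables and scaling in Flow Matching.** Sun et al. [4] and Helbling et al. [5] showed that an unobserved time can be inferred in high dimension, which explains why time conditioning can be dropped. Proposition 3.1 applies that idea, with a variance decomposition like the one in [5], to the flip. Rescaling an endpoint of a noiseless rectified flow amounts to a change of time; see Hertrich et al. [6]. The Gaussian integral behind the factor $\pi/2$ is also known; see, e.g., [7]. *In MGM, inferring the hidden variable is harmful, and we obtain the resulting barriers for non-Gaussian laws and noisy interpolants.*

**Geometry of implicit models.** Arjovsky and Bottou [8] showed that a perfect discriminator gives vanishing gradients. Bottou et al. [9] related connectedness of sublevel sets to convexity of the model family. Salmona et al. [10] used concentration to limit what Lipschitz generators can represent. *Our barriers occur even when the data is representable, and the loss points away from the data instead of becoming flat.*

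## 5 Gaussian Example

The Gaussian scale family shows that the noiseless constants in Theorem 3.1 are attained. It also has a barrier at the dimension of CIFAR-10.

**Proposition 5.1 (Gaussian landscape).** Let $\sigma=0$, $q=\mathcal N(0,\mathrm{Id})$, $F_d(s)=D(q^{(s)},q)/d$ and $F(s)=\frac12(1+s^2-\frac\pi2s)$.

1. We have $F_d\le F$ on $[0,1]$, and $F_d\to F$ uniformly on compact subsets of $[0,1)$, although $F_d(1)=0$.
2. For every $d\ge3072$, we have $F_d(0.9)>F_d(\pi/4)+10^{-3}$.

For each $\rho\in(\pi/4,1)$, the minimizers of $F_d$ on $[0,\rho]$ therefore tend to $R_0=\pi/4$. The height of the barrier between them and $s=1$ tends to $F(1)-F(\pi/4)=h_0$.

## 6 Discussion and Limitations

A single hidden flip gives the Midpoint Divergence the correct global minimum, but in high dimension the naive objective governs the surrounding landscape. Blockwise flips keep the divergence definite and, for product data, can remove the resulting spurious minima.

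Our results have three limitations. First, they concern the population objective with an optimal critic. They do not cover finite stochastic steps, or the variant of [1] that adds noise only to the critic. Second, natural images need not have thin shells. The bound (1) applies to any test for the coin, but we do not claim to have explained the need for warmup reported in [1]. Third, Theorem 3.5 assumes independent data coordinates and concerns the family $\mathcal C_M$. Its extension to dependent data or a fixed architecture remains open, and we have not tested blockwise flips experimentally.

## References

[1] D. Shlenskii, N. Gushchin, L. Novitskiy, D. V. Dylov, A. Korotin. Midpoint Generative Models. arXiv:2605.29920, 2026.

[2] Y. Wang, L. Wang, S. Liu, T. Suzuki. Zero-Flow Encoders. arXiv:2602.00797, 2026.

[3] Y. Wang, L. Wang, S. Liu, T. Suzuki. Zero-Flow Two-Sample Tests. arXiv:2607.21542, 2026.

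[4] Q. Sun, Z. Jiang, H. Zhao, K. He. Is Noise Conditioning Necessary for Denoising Generative Models? ICML, 2025.

[5] A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau, P. Ram. What Time Is It? How Data Geometry Makes Time Conditioning Optional for Flow Matching. arXiv:2605.08344, 2026.

[6] J. Hertrich, A. Chambolle, J. Delon. On the Relation between Rectified Flows and Optimal Transport. arXiv:2505.19712, 2025.

[7] S. Roy, D. Mukherjee, P. Patil. Optimal Self-Distillation for Rectified Flow via Linear Probing. arXiv:2607.14947, 2026.

[8] M. Arjovsky, L. Bottou. Towards Principled Methods for Training Generative Adversarial Networks. arXiv:1701.04862, 2017.

[9] L. Bottou, M. Arjovsky, D. Lopez-Paz, M. Oquab. Geometrical Insights for Implicit Generative Modeling. arXiv:1712.07822, 2017.

[10] A. Salmona, V. de Bortoli, J. Delon, A. Desolneux. Can Push-forward Generative Models Fit Multimodal Distributions? arXiv:2206.14476, 2022.

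[11] E. Schönfeld, B. Schiele, A. Khoreva. A U-Net Based Discriminator for Generative Adversarial Networks. CVPR, 2020.

[12] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[13] A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics.* Wiley, 1973.

## Appendix A. Proofs

We use three elementary facts throughout.

**Convexity and semicontinuity.** As in [1], completing the square gives

$$\mathbb E\big|\mathbb E[\Delta\mid Z]\big|^2=\sup_f\mathbb E\big[2\langle f(Z),\Delta\rangle-|f(Z)|^2\big].$$

Take $Z$ to be the pair of a uniform time and the observation. By density, bounded continuous $f$ suffice. For each such $f$, the expectation is the $p$-integral of a continuous function of at most linear growth. Hence $D$, $N$ and $D_\Pi$ are convex in $p$ under mixtures. They are also lower semicontinuous in $W_1$, and so in $W_2$.

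**Compactness.** A closed family with bounded fourth moments is $W_2$-compact.

**Linear lower bound.** For $r=r(p)>0$, put

$$k_t=t-(1-t)r^2,\qquad U_t=(1-t)^2r^2+t^2,\qquad\nu_t=\nu t(1-t).$$

Since $X_1$ is centered, $\mathbb E\langle\Delta,X_t\rangle=Vk_t$ and $\mathbb E|X_t|^2=V(U_t+\nu_t)$. Projecting onto scalar multiples of $X_t$ gives

$$N(p,q)\ge Vn_\nu(r),\qquad n_\nu(r):=\int_0^1\frac{k_t^2}{U_t+\nu_t}\,dt. \tag{3}$$

The identities $k_t^2=(1+r^2)U_t-r^2$ and $\int_0^1dt/U_t=\pi/(2r)$ give $n_0(r)=1+r^2-\pi r/2$.

In A.1–A.4, we rescale space, and $\sigma$ with it, so that $V=1$. This leaves $\nu$ unchanged.

### A.1 Proof of Proposition 3.1

Let $v_t(x)=\mathbb E[\Delta\mid X_t=x]$ and $w_b=\mathbb P(B=b\mid\widetilde X_t)$. Conditioning on $B$ as well as $\widetilde X_t$ turns $D$ into $N/2$. By orthogonality of conditional expectations,

$$\tfrac12N-D=\int_0^{1/2}G_t\,dt,\qquad G_t=\mathbb E\big[w_0w_1\,|v_t(\widetilde X_t)-v_{1-t}(\widetilde X_t)|^2\big]\ge0. \tag{4}$$

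Using $|a-b|^2\le2|a|^2+2|b|^2$ and then Jensen's inequality,

$$G_t\le2\,\mathbb E\Big[w_{1-B}\,\big|\mathbb E[\Delta\mid\widetilde X_t,B]\big|^2\Big]\le2\,\mathbb E\big[w_{1-B}|\Delta|^2\big].$$

We have $\mathbb Ew_{1-B}=2\mathbb E[w_0w_1]\le2\mathbb E\min(w_0,w_1)=2e_t$ and $\operatorname{sd}(w_{1-B})\le1/2$. Bounding the covariance by Cauchy–Schwarz gives $G_t\le4e_t\mathbb E|\Delta|^2+\operatorname{sd}(|\Delta|^2)$. This proves (1).

For (2), regularity gives $\mathbb E\langle X_0,X_1\rangle^2\le\delta^2$ and $1=\operatorname{tr}\operatorname{Cov}q\le d\delta^2$. Hence $\operatorname{sd}(|\Delta|^2)\le4\delta$, while $\mathbb E|\Delta|^2\le2$.

Write $X_t=Y+\sigma_t\epsilon$, where $Y=(1-t)X_0+tX_1$ and $\sigma_t^2\le\nu/(4d)$. The terms $|Y|^2$, $2\sigma_t\langle Y,\epsilon\rangle$ and $\sigma_t^2|\epsilon|^2$ have standard deviations at most $\delta$, $\sqrt\nu\,\delta$ and $\nu\delta/2$. Thus $\operatorname{sd}(|X_t|^2)\le2(1+\nu)\delta$ for all $t$. On the other hand,

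$$\mathbb E|X_{1-t}|^2-\mathbb E|X_t|^2=(1-2t)(1-r^2).$$

Threshold $|\widetilde X_t|^2$ halfway between these means. Chebyshev's inequality gives

$$e_t\le\min\Big\{1,\frac{\theta^2}{(1-2t)^2}\Big\},\qquad\theta=\frac{4(1+\nu)\delta}{1-r^2}.$$

So $\int_0^{1/2}e_t\,dt\le\theta$, and the right side of (1) is at most $8\theta+2\delta$. This implies (2). ∎

### A.2 Proof of Proposition 3.2

Since $X_1-X_t=(1-t)\Delta$,

$$\mathbb E\big|\mathbb E[\Delta\mid X_t]\big|^2=1+r^2-\frac{\operatorname{mmse}(X_1\mid X_t)}{(1-t)^2}.$$

The substitution $u=t/(1-t)$ gives $N=1+r^2-K$. Observing $sX_0+uX_1$ is equivalent to observing $X_0+(u/s)X_1$, so $K(p^{(s)},q)=sK(p,q)$. Finally, the estimator $u(X_0+uX_1)/(r^2+u^2)$ of $X_1$ has mean squared error $r^2/(r^2+u^2)$, whose integral is $\pi r/2$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: dilation as a change of time and noise.** Fix $0<s<1$. Put $\ell_t=1-t+st$ and $c_t=(1-s)/\ell_t$. For the pair $(p,q)$ at noise level $\sigma$, define the random vectors

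$$a_t^\sigma=\mathbb E[\Delta\mid X_t],\qquad y_t^\sigma=\mathbb E[(1-t)X_0+tX_1\mid X_t].$$

The map $t'=st/\ell_t$ is a bijection of $[0,1]$ with $dt'=s\ell_t^{-2}dt$. At time $t'$, the interpolant of $(sX_0,X_1)$ equals

$$\frac s{\ell_t}\Big[(1-t)X_0+tX_1+\sqrt{(\sigma/s)\,t(1-t)}\,\epsilon\Big].$$

Its displacement is $X_1-sX_0=\ell_t\big[\Delta+c_t((1-t)X_0+tX_1)\big]$. Writing $\|\cdot\|$ for the $L^2$ norm of a random vector, we obtain

$$N(p^{(s)},q)=s\int_0^1\big\|a_t^{\sigma/s}+c_ty_t^{\sigma/s}\big\|^2dt\le s\int_0^1\big\|a_t^\sigma+c_ty_t^\sigma\big\|^2dt. \tag{5}$$

The inequality is Jensen's: the observation at level $\sigma/s$ can be produced by adding independent noise to the one at level $\sigma$.

**Step 2: the gain from contracting.** Drop the indices, and split $a$ and $y$ in $L^2$ into a scalar multiple of $X_t$ and an orthogonal remainder. We have $\mathbb E\langle a,X_t\rangle=k$, $\mathbb E\langle y,X_t\rangle=U$ and $\|y\|^2\le U$. Therefore

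$$\|y^\perp\|^2\le U-\frac{U^2}{U+\nu_t}=\frac{U\nu_t}{U+\nu_t}.$$

By convexity of the squared norm, $s\|a^\perp+cy^\perp\|^2\le\|a^\perp\|^2+\frac{sc^2}{1-s}\|y^\perp\|^2$. Consequently,

$$\|a\|^2-s\|a+cy\|^2\ge\frac{k^2-s(k+cU)^2-\frac{sc^2}{1-s}U\nu_t}{U+\nu_t}.$$

Together with (5), this gives

$$N(p,q)-N(p^{(s)},q)\ge(1-s)\Psi_\nu(r,s), \tag{6}$$

where

$$\Psi_\nu(r,s)=\int_0^1\frac{k_t^2-2sk_tU_t/\ell_t-sU_t\big((1-s)U_t+\nu_t\big)/\ell_t^2}{U_t+\nu_t}\,dt .$$

This function is continuous on $(0,\infty)\times(0,1]$.

**Step 3: the constants.** At $r=s=1$, the middle term is odd under $t\mapsto1-t$ and integrates to zero. The remaining integrand is nonincreasing in $\nu$, and $U_t+\nu_t=1$ when $\nu=2$. Thus, for $\nu\le2$,

$$\Psi_\nu(1,1)=\int_0^1\frac{k_t^2-U_t\nu_t}{U_t+\nu_t}\,dt\ge\frac13-\frac15>0 .$$

Define

$$R_\nu=\inf\{R\in(0,1]:\Psi_\nu(\cdot,1)>0\text{ on }[R,1]\},\qquad h_\nu=\tfrac12\sup_{0<s<1}(1-s)\Psi_\nu(1,s).$$

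Continuity gives $R_\nu<1$ and $h_\nu>0$, and (6) gives $h_\nu\le1$. For $\nu=0$, the relations $U_t'=2k_t$ and $\ell_t'=-(1-s)$ yield

$$\Psi_0(r,s)=n_0(r)-s\big[U_t/\ell_t\big]_{t=0}^{t=1}=(1+s)r^2-\tfrac\pi2r .$$

Hence $R_0=\pi/4$ and $h_0=\frac12(1-\pi/4)^2$.

**Step 4: the barrier.** Choose $s_1<1$ and $\rho\in(R_\nu+\varepsilon,1)$ such that

$$\tfrac12(1-s_1)\Psi_\nu(\rho,s_1)\ge h_\nu-\varepsilon/2 .$$

By uniform continuity, there are $s_2<1$ and $g>0$ with $\frac12(1-s_2)\Psi_\nu(r,s_2)\ge g$ for all $r\in[R_\nu+\varepsilon,\rho]$. Choose $\delta$ so that

$$\beta:=\frac{34(1+\nu)\delta}{1-\rho^2}<\min\{g,\varepsilon/2\}.$$

For $p\in\mathcal G$ with $0<r(p)\le\rho$, the bounds (1), (2) and (6) give

$$D(p,q)-D(p^{(s)},q)\ge\tfrac12(1-s)\Psi_\nu(r(p),s)-\beta. \tag{7}$$

The set $\mathcal G_\rho=\{p\in\mathcal G:r(p)\le\rho\}$ is nonempty and closed, and thinness bounds its fourth moments. So $D(\cdot,q)$ has a minimizer $p^\star$ on it. If $r(p^\star)\ge R_\nu+\varepsilon$, then (7) with $s=s_2$ contradicts minimality. Thus $r(p^\star)<R_\nu+\varepsilon<\rho$. Since $r$ is continuous, $p^\star$ is a local minimizer on $\mathcal G$.

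Finally, if $p\in\mathcal G$ has radius $\rho$, then $p^{(s_1)}\in\mathcal G_\rho$, and (7) gives $D(p,q)\ge D(p^\star,q)+h_\nu-\varepsilon$. ∎

### A.4 Proof of Theorem 3.2

Let $H(s)$ be $N(q,q)$ computed at noise level $\sigma/s$. By Jensen's inequality, $H$ is nondecreasing. By (3), for $s\ge1/2$ we have $H(s)\ge m:=n_{2\nu}(1)\in(0,1)$.

Apply the equality in (5) with $p=q$, and put $b_t=\mathbb E\langle a_t^{\sigma/s},y_t^{\sigma/s}\rangle$:

$$N(q^{(s)},q)=sH(s)+2\int_0^1sc_tb_t\,dt+\int_0^1sc_t^2\|y_t^{\sigma/s}\|^2dt .$$

Exchanging $X_0$ and $X_1$ gives $b_{1-t}=-b_t$, so $\int_0^1 b_t\,dt=0$. We also have

$$|b_t|\le\sqrt2,\qquad\|y_t^{\sigma/s}\|\le1,\qquad|sc_t-(1-s)|\le(1-s)^2,\qquad\int_0^1sc_t^2\,dt=(1-s)^2 .$$

It follows that $|N(q^{(s)},q)-sH(s)|\le4(1-s)^2$. For $s_1=1-m/40$ and $s_2=1-m/20$, we get

$$N(q^{(s_1)},q)-N(q^{(s_2)},q)\ge\frac{m^2}{40}-\frac{m^2}{400}-\frac{m^2}{100}=\frac{m^2}{80}.$$

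Proposition 3.1 now gives the claim with $h=m^2/200$, once $\delta$ is small enough. ∎

### A.5 Proof of Theorem 3.3

**Step 1: a more Gaussian law has a smaller naive objective.** In this step, $X_0,X_1\sim\mu$ are scalar, $f$ is the density of $\mu$, and $Y_u=X_0+uX_1$. The density $f_u(y)=\mathbb Ef(y-uX_1)$ of $Y_u$ is positive, bounded and $C^1$. Hence

$$g_u(y):=\mathbb E[X_1\mid Y_u=y]=\mathbb E[X_1f(y-uX_1)]/f_u(y)$$

is $C^1$. Put $K=K(\mu,\mu)$ and $J(u)=\mathbb E\,g_u'(Y_u)^2$.

We first show $K<\pi/2$, by a classical regression argument (cf. [13]). Otherwise the linear estimator in A.2 is optimal for almost every $u$, so $g_u(y)=uy/(1+u^2)$ for some $u\in(0,1)$. Let $\Lambda$ be the cumulant generating function of $\mu$. Testing this identity against $e^{\theta Y_u}$ gives $\Lambda'(u\theta)=u\Lambda'(\theta)$ near zero. All cumulants of order at least three then vanish, so $\mu$ is Gaussian, a contradiction.

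Next, exchangeability gives $\mathbb E[X_0\mid Y_u=y]=g_{1/u}(y/u)$, and so $g_{1/u}(y/u)+ug_u(y)=y$. Differentiating and applying Cauchy–Schwarz,

$$u^{-2}g_{1/u}'(y/u)^2+g_u'(y)^2\ge\frac1{1+u^2}.$$

Since $Y_u/u$ has the law of $Y_{1/u}$, this gives $u^{-2}J(1/u)+J(u)\ge1/(1+u^2)$. Integrating, we obtain $\int_0^\infty J(u)\,du\ge\pi/4$.

Let $Z,Z'$ be independent standard Gaussians, and let $\eta>0$. Then

$$\operatorname{mmse}(X_1\mid Y_u+\sqrt\eta Z)=\operatorname{mmse}(X_1\mid Y_u)+\operatorname{mmse}\big(g_u(Y_u)\mid Y_u+\sqrt\eta Z\big).$$

Writing a conditional variance with two conditionally independent copies, the last term equals

$$\frac12\int\frac{\mathbb E\big[(g_u(w-\sqrt\eta Z)-g_u(w-\sqrt\eta Z'))^2f_u(w-\sqrt\eta Z)f_u(w-\sqrt\eta Z')\big]}{\mathbb Ef_u(w-\sqrt\eta Z)}\,dw .$$

By Fatou's lemma, its ratio to $\eta$ has lower limit at least $J(u)$ as $\eta\downarrow0$.

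Let $\mu_\eta$ be the law of $(X_0+\sqrt\eta Z)/\sqrt{1+\eta}$. Fatou's lemma in $u$ and the homogeneity of $K$ give

$$K(\mu_\eta,\mu)\ge\frac{K+\pi\eta/4-o(\eta)}{\sqrt{1+\eta}}=K+\Big(\frac\pi4-\frac K2\Big)\eta-o(\eta).$$

For unit-variance laws $N=2-K$, so we may fix $\eta$ with

$$6h:=N(\mu,\mu)-N(\mu_\eta,\mu)>0 .$$

The law $\mu_\eta$ has mean $0$ and variance $1$. Since $C_P(\mu)\ge1$, it also satisfies $C_P(\mu_\eta)\le C_P(\mu)$.

**Step 2: a wall around $\mu$.** By lower semicontinuity, choose $\gamma>0$ such that $W_1(m,\mu)\le\gamma$ implies $N(m,\mu)\ge N(\mu,\mu)-2h$. In particular, $W_1(\mu_\eta,\mu)>\gamma$. The set

$$\mathcal W=\Big\{m:\ W_1(m,\mu)=\gamma,\ \int x^2dm\le1\Big\}$$

is $W_1$-compact. For $m\in\mathcal W$, let $m_t$ be the law of the interpolant of $(m,\mu)$.

We claim that $m_t\ne m_{1-t}$ for $t<1/2$. Otherwise, the ratio $\chi=\hat m/\hat\mu$ of characteristic functions satisfies $\chi(\theta)=\chi(\theta t/(1-t))$ near zero. Iterating gives $\chi=1$ near zero. Then $m$ has the same moments as $\mu$. These determine $\mu$, because it has an exponential moment. So $m=\mu$, a contradiction.

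By compactness, $\omega_t:=\min_{m\in\mathcal W}W_1(m_t,m_{1-t})$ is positive and continuous for $t<1/2$.

**Step 3: the flip is visible on the wall.** Suppose $cd\ge C_P(\mu)$, so that $q$ and $\mu_\eta^{\otimes d}$ lie in $\mathcal G$. For $p\in\mathcal G$ with coordinate marginals $p^i$, put $\bar p=\frac1d\sum_ip^i$. Assume $\bar p\in\mathcal W$.

The average coordinate marginal of $X_t$ is $\bar p_t$. By Kantorovich duality, there is a $1$-Lipschitz $\varphi$ such that the means of $T(x)=\frac1d\sum_i\varphi(x_i)$ at $X_t$ and $X_{1-t}$ differ by at least $\omega_t$. Both laws have Poincaré constant at most $cd$, and $|\nabla T|^2\le1/d$. So both variances of $T$ are at most $c$, and $e_t\le\min\{1,4c/\omega_t^2\}$.

Moreover, $\mathbb E|\Delta|^2=2d$ and $\operatorname{Var}|\Delta|^2\le4(2cd)(2d)$. By (1),

$$\tfrac12N(p,q)-D(p,q)\le d\Big(8\int_0^{1/2}\min\{1,4c/\omega_t^2\}\,dt+2\sqrt c\Big).$$

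By dominated convergence, we can fix $c$, depending only on $\mu$, so that the right side is at most $hd$.

**Step 4: the barrier.** Conditioning each coordinate of $\Delta$ only on the same coordinate of $X_t$, and then using convexity, gives

$$N(p,q)\ge\sum_iN(p^i,\mu)\ge dN(\bar p,\mu).$$

Equality holds for $p=\mu_\eta^{\otimes d}$. Thus every $p\in\mathcal G$ with $\bar p\in\mathcal W$ satisfies

$$D(p,q)\ge\tfrac d2\big(N(\mu_\eta,\mu)+4h\big)-hd\ge D(\mu_\eta^{\otimes d},q)+hd. \tag{8}$$

The Poincaré inequality passes to limits and bounds fourth moments, so $\mathcal G$ is compact. Let $p^\star$ minimize $D(\cdot,q)$ over $\{p\in\mathcal G:W_1(\bar p,\mu)\ge\gamma\}$, a set that contains $\mu_\eta^{\otimes d}$. By (8), the constraint is strict at $p^\star$, so $p^\star$ is a local minimizer on $\mathcal G$. Every path from $p^\star$ to $q$ meets the wall $\{\bar p\in\mathcal W\}$, where (8) applies. ∎

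### A.6 Proof of Theorem 3.4

If $p=q$, exchange $X_0$ with $X_1$ and reverse every coin. This preserves the joint law and the observation, and it negates $\Delta$. Hence $D_\Pi(p,q)=0$.

Conversely, suppose $D_\Pi(p,q)=0$. Superscripts denote restrictions to blocks or sets of blocks. Choose $t_n\downarrow0$ with $\mathbb E[\Delta\mid\widetilde X^\Pi_{t_n}]=0$. The observations converge almost surely to the vector $Y$ with $Y^j=X^j_{B_j}$. Dominated convergence gives

$$\mathbb E[\Delta\,\varphi(Y)]=0 \tag{9}$$

for bounded continuous $\varphi$, and hence for bounded Borel $\varphi$. Taking $\varphi=1$ shows that $p$, like $q$, is centered.

We prove $p^A=q^A$ for every nonempty set $A$ of blocks, by induction on $|A|$. Assume this holds for all proper subsets of $A$. Put $\xi=q^A-p^A$, and fix $j\in A$. For $C\subseteq A\setminus\{j\}$, define the vector measures

$$\alpha_p^C(E)=\mathbb E\big[X_0^j\,\mathbf 1\{X_0^C\in E\}\big],\qquad\alpha_q^C(E)=\mathbb E\big[X_1^j\,\mathbf 1\{X_1^C\in E\}\big].$$

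Take block $j$ of (9), with $\varphi$ depending only on $Y^A$, and pair each coin pattern on $A$ with its reverse. By independence of $X_0$ and $X_1$, we obtain the identity of measures

$$\sum_{\substack{S\subseteq A,\ j\in S\\ C=A\setminus S}}\Big[(x^jq^S)\otimes p^C-q^S\otimes\alpha_p^C+p^S\otimes\alpha_q^C-(x^jp^S)\otimes q^C\Big]=0 .$$

The term $S=A$ equals $x^j\xi$, because both means vanish. If $|A|=1$, it is the only term, and $x^j\xi=0$.

Suppose $|A|\ge2$. In every other term, $S$ and $C$ are proper subsets of $A$, so the term reduces to $p^S\otimes(\alpha_q^C-\alpha_p^C)$. The measures $\alpha^C$ depend only on the marginals on $C\cup\{j\}$. This term therefore vanishes unless $S=\{j\}$. We are left with

$$x^j\xi+p^{\{j\}}\otimes\zeta=0,\qquad\zeta:=\alpha_q^{A\setminus\{j\}}-\alpha_p^{A\setminus\{j\}} .$$

Now $\zeta$ is also the marginal of $x^j\xi$ on $A\setminus\{j\}$. Integrating out $x^j$ gives $2\zeta=0$, so again $x^j\xi=0$.

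This holds for every $j\in A$, so $\xi$ is concentrated at the origin. Its total mass is zero, and hence $\xi=0$. ∎

### A.7 Proof of Theorem 3.5

Conditioning each block of $\Delta$ only on the same block of the observation gives

$$D_\Pi(p,q)\ge\sum_{j\in\Pi}D(p^j,q^j). \tag{10}$$

Since $q$ is a product, equality holds whenever the blocks of $p$ are independent.

**Part 1.** Fix $p\in\mathcal C_M$, and for $\theta\in[0,1]$ set $P_\theta=\bigotimes_i\big((1-\theta)p^i+\theta\mu\big)$. A random variable $X$ with $\mathbb EX^4\le M$ has $\operatorname{Var}(X^2)<M$. Hence $P_\theta\in\mathcal C_M$, with strict inequality in the variance constraint for every nonempty $S$.

First follow $(1-\lambda)p+\lambda P_0$ from $\lambda=0$ to $1$. The coordinate marginals, and so the means of all $Q_S$, stay fixed. The path therefore lies in $\mathcal C_M$. Along it, $D_\Pi$ is convex in $\lambda$, and by (10) it is smallest at $\lambda=1$. So it is nonincreasing.

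Then follow $P_\theta$ from $\theta=0$ to $1$. By equality in (10), $D_\Pi(P_\theta,q)$ is convex in $\theta$. It is nonnegative and vanishes at $\theta=1$. So it is nonincreasing, and

$$D_\Pi(P_\theta,q)\le(1-\theta)D_\Pi(p,q).$$

This gives the required path.

Now let $p\ne q$, so that $D_\Pi(p,q)>0$ by Theorem 3.4. By the strict inequalities above, some $\theta>0$ satisfies

$$\operatorname{Var}_{P_\theta}Q_S+(\mathbb E_{P_\theta}Q_S-\mathbb E_pQ_S)^2\le M|S|\qquad\text{for all }S.$$

The law of total variance then gives $(1-\lambda)p+\lambda P_\theta\in\mathcal C_M$ for all $\lambda\in[0,1]$. By convexity, the divergence of this mixture is at most $(1-\lambda\theta)D_\Pi(p,q)$. Letting $\lambda\downarrow0$ shows that $p$ is not a local minimizer.

**Part 2.** Let block $j$ have $m$ coordinates. In dimension $m$, we have $V=m$ and $\nu=\sigma$. With $\delta=\sqrt{M/m}$, the law $\mu^{\otimes m}$ is $\delta$-regular and $\mathcal C_M$ is $\delta$-admissible. For $m\ge m_0(M,\sigma)$, Theorem 3.1 gives a local minimizer $p^\star\ne\mu^{\otimes m}$ of $D(\cdot,\mu^{\otimes m})$ on this family.

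Let $P=p^\star\otimes\mu^{\otimes(d-m)}\in\mathcal C_M$, with $p^\star$ placed on block $j$. If $p\in\mathcal C_M$ is close to $P$, then $p^j$ lies in the $m$-dimensional family and is close to $p^\star$. By (10),

$$D_\Pi(p,q)\ge D(p^j,\mu^{\otimes m})\ge D(p^\star,\mu^{\otimes m})=D_\Pi(P,q).$$

Thus $P\ne q$ is a local minimizer. ∎

### A.8 Proof of Proposition 5.1

For the pair $(q^{(s)},q)$, the velocity is a scalar multiple of $x$. So (3) is an equality, and $N=2dF(s)$. Part 1 follows from Proposition 3.1 with $\delta=\sqrt{2/d}$.

For Part 2, set

$$\tau=1-2t,\qquad b=\frac{1-s^2}{1+s^2},\qquad z=\frac{2\tau b}{1+\tau^2},\qquad m=\frac{(1+s^2)(1+\tau^2)}4 .$$

The two branches have Gaussian densities $g_\pm$ with covariances $m(1\pm z)\mathrm{Id}$. Their velocities are $\alpha_\pm x$, where $\alpha_\pm=2(b\pm\tau)/(1+\tau^2\pm2\tau b)$. Hence

$$|\alpha_+-\alpha_-|=\frac{4\tau\,|1+\tau^2-2b^2|}{(1+\tau^2)^2(1-z^2)}\le\frac{4\tau}{(1+\tau^2)(1-z^2)} .$$

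The weight in (4) is $\frac{g_+g_-}{2(g_++g_-)}\le\frac14\sqrt{g_+g_-}$, and $\int|x|^2\sqrt{g_+g_-}\,dx=d\,m\,(1-z^2)^{d/4+1}$. Therefore

$$F(s)-F_d(s)\le\frac{1+s^2}2\int_0^1\frac{\tau^2}{1+\tau^2}\,(1-z^2)^{d/4-1}d\tau .$$

Take $s=0.9$ and $d\ge3072$, so that $b^2(d/4-1)>8.4$. We have $z\ge1.6\,b\tau$ for $\tau\le1/2$, and $z\ge0.8\,b$ for $\tau\ge1/2$. Using $1-z^2\le e^{-z^2}$, the integral is at most

$$\int_0^\infty\tau^2e^{-21.5\tau^2}d\tau+\tfrac14e^{-5.37}<0.0045+0.0012 .$$

So $F(0.9)-F_d(0.9)<0.0052$. Since $F(0.9)-F(\pi/4)=\frac12(0.9-\pi/4)^2>0.0065$ and $F_d(\pi/4)\le F(\pi/4)$, the claim follows. ∎
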